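# The price of adaptation for penalized likelihood estimators of hazard functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the rates that sieved and penalized maximum-likelihood estimators can guarantee in censored exponential regression when the distribution of covariates and censoring times is arbitrary. The model is restricted only by its uniform entropy, of order $\varepsilon^{-\gamma}$ with $\gamma>2$. For every such model we construct a nonrandom penalty which gives the minimax rate $n^{-2/(\gamma+2)}$ for all designs simultaneously. We also show that penalization cannot in general be adaptive. There is a model on which every minimax penalized estimator converges at this same slow rate even for constant hazards. We find the exact trade-off between the two rates. Adaptation fails already for a single radial basis function in high dimension.

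**Keywords:** adaptive estimation, penalized maximum likelihood, structural risk minimization, uniform entropy, hazard functions

## 1 Introduction

In this paper we ask how far complexity regularization can be taken under uniform covering conditions. Döhler and Rüschendorf (2002) used such conditions in place of bracketing and sup-norm conditions. Their error bounds for censored data therefore hold for every distribution of covariates and censoring times, and they obtained adaptive estimators for spline sieves. Does every model with known uniform entropy admit a penalized ML-estimator with the optimal rate, and can this estimator be made adaptive?

For entropy of order $\varepsilon^{-\gamma}$ with $\gamma<2$ this is the domain of localized maximal inequalities (see Koltchinskii (2006)). For $\gamma>2$ the ML-estimator may have squared error $n^{-1/\gamma}$ instead of $n^{-2/(\gamma+2)}$ (Birgé and Massart (1993)). The classical remedy is to maximize over finite nets, which also gives adaptation (Barron and Cover (1991), Barron, Birgé, and Massart (1999)). Under a uniform covering condition, however, the nets depend on the unknown design. Rakhlin, Sridharan, and Tsybakov (2017) and Bilodeau, Foster, and Roy (2023) therefore aggregate over nets computed from the sample. These procedures do not maximize a likelihood with a fixed penalty.

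We answer both questions for hazards that depend on the covariates but not on time. Put

$$\varphi_n(b)=b^{1-\gamma/2}n^{-1/2},\qquad n^{-1/\gamma}\le b\le n^{-1/(\gamma+2)}. \tag{1.1}$$

Up to logarithmic factors our results are as follows.

* For every model and every $b$ in (1.1), some nonrandom penalty gives risk $\varphi_n(b)$ on the model and risk $b^2$ at constant hazards (Theorem 3.1). The largest $b$ gives the minimax rate.
* There is a model on which no choice of sieve and penalty improves both bounds (Theorem 5.1).

Thus penalized likelihood can always reach the rate $n^{-2/(\gamma+2)}$, but in general only by fitting pure noise with an error of the same order. Our penalty is an existence construction and is not meant for computation.

The closest negative results we know concern classification. Alon, Hanneke, Holzman, and Moran (2022) found partially defined classes on which empirical risk minimization over any total class fails. Bourneuf, Kiladjian, and Thomassé (2026) showed that halfspaces with margin have no extension of bounded VC-dimension. In these problems the target restricts the design. Our functions are defined everywhere, the design is unrestricted, and arbitrary penalties are allowed.

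Section 2 establishes an approximate convexity property, from which section 3 derives the upper bounds. Section 4 provides general tools for lower bounds. In section 5 we apply them to step functions and radial basis functions.

The framework is as follows. Let $X\in\mathcal X=[0,1]^k$ be the covariate and $C\in[0,1]$ the censoring time. Their joint distribution, the *design*, is arbitrary. Given $(X,C)$, the survival time $T$ has constant hazard $\exp\alpha_0(X)$. We observe $n$ iid copies of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{(T\le C)}$. The log-likelihood and the norm of Döhler and Rüschendorf (2002) become

$$L_n(g)=\sum_{i=1}^n\big(\delta_ig(X_i)-Y_ie^{g(X_i)}\big),\qquad \|h\|_2^2=E\,\delta h(X)^2=E\,Ye^{\alpha_0(X)}h(X)^2 .$$

Fix $M\ge2$. A *penalized ML-estimator* $\widehat\alpha_n$ maximizes $\frac1nL_n(g)-\operatorname{pen}(g)$ over $g\in\mathcal G$, up to an error $1/n$. Here $\mathcal G$ is any class of measurable functions $\mathcal X\to[-M,M]$ and $\operatorname{pen}$ is bounded below. Both may depend on $n$ and on the model, but not on the data or the design. This includes sieved ML-estimators and structural risk minimization (Vapnik (1995)).

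A *model* is a countable class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$. Countability serves only to make the choices of nets measurable, and risks are outer expectations where necessary. Let $\mathcal F_0$ be the class of constants in $[-M,M]$. For a given estimator write

$$R_n(\mathcal F)=\sup_{\alpha_0\in\mathcal F}\ \sup_{\text{designs}}E\|\widehat\alpha_n-\alpha_0\|_2^2,$$

and define $R_n(\mathcal F_0)$ in the same way.

A set $S$ is *$\varepsilon$-shattered* if there are levels $s(x)$ such that for every $I\subset S$ some $f\in\mathcal F$ satisfies $f\ge s+\varepsilon$ on $I$ and $f\le s-\varepsilon$ on $S\setminus I$. We say that $\mathcal F$ has *exponent* $\gamma$ if all such sets have at most $A\varepsilon^{-\gamma}$ points, $0<\varepsilon\le1$. This follows from $\sup_\mu\log N(\varepsilon,\mathcal F,d_{L^1(\mu)})=O(\varepsilon^{-\gamma})$, and implies it up to a logarithm (Mendelson and Vershynin (2003)). By Alon, Ben-David, Cesa-Bianchi, and Haussler (1997), on any $n$ points such a model has a sup-norm $\varepsilon$-net of log-cardinality at most

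$$H(\varepsilon)=K\varepsilon^{-\gamma}\log^2n,\qquad 1/n\le\varepsilon\le1. \tag{1.2}$$

Throughout, $\gamma>2$ and $n$ is large. The positive constants $c,K$ depend only on $M,A,\gamma$ and may change from line to line. The symbol $\lesssim$ denotes an inequality up to a factor $K(\log n)^K$.

Finally, define

$$\xi(x)=\sum_{i:X_i=x}\big(\delta_i-Y_ie^{\alpha_0(x)}\big),\qquad \langle\xi,h\rangle=\sum_x\xi(x)h(x),\qquad Q_n(h)=\sum_iY_ih(X_i)^2 .$$

Given the covariates, the summands in $\xi$ are independent, centered, bounded by $e^M$, and have variances $E(\delta_i|X_i)$. For $|g|,|\alpha_0|\le M$ and $h=g-\alpha_0$, Taylor's formula gives

$$\langle\xi,h\rangle-e^MQ_n(h)\le L_n(g)-L_n(\alpha_0)\le\langle\xi,h\rangle-\tfrac12e^{-M}Q_n(h). \tag{1.3}$$

## 2 Approximate convexity of the score functional

The ML-estimator overfits because $\xi$ correlates with the difference between $f$ and its approximation in an empirical net. We want to cancel this correlation by a penalty that does not know the net. Fix a model of exponent $\gamma$ and $b$ as in (1.1).

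We first need nets which increase with the set of points. This is a form of sample compression, and the argument follows Moran and Yehudayoff (2016) and Hanneke, Kontorovich, and Sadigurschi (2019).

**Lemma 2.1 (nested nets)** *For $S\subset\mathcal X$, $|S|\le n$, there are nonempty classes $\mathcal N(S)$ of functions $\mathcal X\to[0,1]$ with $\log|\mathcal N(S)|\lesssim b^{-\gamma}$ and $\mathcal N(I)\subset\mathcal N(S)$ for $I\subset S$. Every $f\in\mathcal F$ has an approximant $\rho_Sf\in\mathcal N(S)$ with $|f-\rho_Sf|\le b$ on $S$.*

**Proof:** Put $H=H(b/4)$ and $d=\lfloor3H\rfloor+1$. For each $I$ with $|I|\le n$ fix a $b/4$-net $\mathcal M_I\subset\mathcal F$ on $I$ of size at most $e^H$. Let $\mathcal U(S)$ be the union of the $\mathcal M_I$ with $I\subset S$, $|I|\le d$.

Fix $f$ and a probability $\mu$ on $S$. Call $h'\in\mathcal M_S$ bad if $\mu(|h'-f|>b/2)>1/3$. Since $e^H(2/3)^d<1$, some sample $I$ of size $d$ from $\mu$ meets $\{|h'-f|>b/2\}$ for every bad $h'$. Choose $h\in\mathcal M_I$ within $b/4$ of $f$ on $I$. Its approximant in $\mathcal M_S$ is not bad, so $\mu(|h-f|>b)\le1/3$.

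By the minimax theorem there is a random $h\in\mathcal U(S)$ with $P(|h(x)-f(x)|>b)\le1/3$ for each $x\in S$. Let $m$ be the least odd integer above $18\log n$. By Hoeffding's inequality, with positive probability the median of $m$ independent copies is within $b$ of $f$ on all of $S$. Let $\mathcal N(S)$ consist of $0$ and all medians of $m$ elements of $\mathcal U(S)$. □

Put

$$J=\lceil\log_2n\rceil,\qquad w=2(J+1)b,\qquad \lambda=(2J+6)w,\qquad B=w+2\lambda\log(1+e^Mn^2).$$

Then $B\lesssim b$. Let $[y]_w$ denote truncation to $[-w,w]$. For functions $h_0,\dots,h_J$ define

$$G_J=h_J,\qquad G_j=h_j+[G_{j+1}-h_j]_{2(J-j)b}\quad(0\le j<J). \tag{2.1}$$

A *test function* for $S$ is a function $[G_0-h]_w$ with $h,h_0,\dots,h_J\in\mathcal N(S)$.

A *score* $\zeta$ consists of a set $S_\zeta$ of at most $n$ points and a function, also written $\zeta$, which vanishes off $S_\zeta$ and satisfies $\sum|\zeta(x)|\le e^Mn$. Fix $t\ge e^M\lambda$. The score is *regular* if $|\langle\zeta,\chi\rangle|\le t$ for all test functions $\chi$ for $S_\zeta$.

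Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=2\lambda/(|y|+1/n)$, and put

$$\Psi(\zeta)=\sum_x\psi(\zeta(x)),\qquad \Gamma_f(\zeta)=\langle\zeta,f-\rho_{S_\zeta}f\rangle,\qquad \Theta_f=\Psi-\Gamma_f .$$

Changing a single point of $S_\zeta$ may change $\rho_{S_\zeta}f$ everywhere. Nevertheless $\Theta_f$ has small approximate subgradients.

**Theorem 2.2 (approximate convexity)** *For every $f\in\mathcal F$ and every regular score $\xi$ there is a function $u$, vanishing off $S_\xi$, such that $|u|\le B$ and*

$$\Theta_f(\zeta)\ge\Theta_f(\xi)+\langle\zeta-\xi,u\rangle-4t\quad\text{for all regular }\zeta. \tag{2.2}$$

**Proof:** Write $S=S_\xi$. By the minimax theorem and compactness of $[-B,B]^S$, it suffices to prove (2.2) in expectation for each finitely supported distribution of regular scores $\zeta$. The function $u$ may then depend on this distribution. Put

$$D(x)=\frac{(\zeta(x)-\xi(x))^2}{|\zeta(x)|+|\xi(x)|}\quad(0/0=0),\qquad D=\sum_xD(x).$$

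Take independent copies $\zeta_1=\zeta,\zeta_2,\dots,\zeta_{2^J}$ and define

$$I_j=S\cap S_{\zeta_1}\cap\dots\cap S_{\zeta_{2^j}},\qquad h_j=\rho_{I_j}f,\qquad U=(f-G_0)1_{I_0},$$

with $G_0$ as in (2.1). All $h_j$ belong to both $\mathcal N(S)$ and $\mathcal N(S_\zeta)$. For $S'=S$ and for $S'=S_\zeta$ we have

$$f-\rho_{S'}f=U+[G_0-\rho_{S'}f]_w\quad\text{on }I_0 .$$

On $S'\setminus I_0$ the two sides differ by at most $2w$. Off $I_0$ at least one of $\zeta(x),\xi(x)$ vanishes, so there $D(x)=|\zeta(x)|+|\xi(x)|$. Regularity of both scores gives

$$\Gamma_f(\zeta)-\Gamma_f(\xi)\le\langle\zeta-\xi,U\rangle+2t+2wD. \tag{2.3}$$

Next we show that $U$ depends only weakly on $\zeta$. On $I_{j+1}$ we have $|G_{j+1}-h_j|\le2(J-j-1)b+2b$, and hence $G_j=G_{j+1}$. With $I_{J+1}=\emptyset$ it follows that

$$U(x)=\sum_{j=0}^JU_j(x),\qquad U_j=(f-G_j)1_{I_j\setminus I_{j+1}},\qquad |U_j|\le w.$$

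Fix $x\in S$ and let $p_x=P(x\notin S_\zeta)$. For $j<J$ we have $EU_j(x)^2\le w^22^jp_x$. Moreover $U_j(x)$ is symmetric in $\zeta_1,\dots,\zeta_{2^j}$. Its centered conditional expectations given each one of these variables are orthogonal and have equal variances. By Bessel's inequality,

$$\operatorname{Var}E(U_j(x)|\zeta)\le2^{-j}EU_j(x)^2 .$$

Thus $V=E(U|\zeta)-EU$ vanishes off $S$ and satisfies

$$|V|\le2w,\qquad EV(x)^2\le(J+1)^2w^2(p_x+1/n). \tag{2.4}$$

For $y=|\zeta(x)-\xi(x)|$ we have $y^2\le D(x)(2|\xi(x)|+y)$, and so $y\le D(x)+\sqrt{2D(x)|\xi(x)|}$. Also $|\xi(x)|p_x\le ED(x)$. From (2.4) and the Cauchy–Schwarz inequality,

$$E\,y|V(x)|\le2w\,ED(x)+(J+1)w\big(2ED(x)+|\xi(x)|/n\big).$$

Summing over $x$ and inserting into (2.3), we obtain

$$E\Gamma_f(\zeta)-\Gamma_f(\xi)\le\langle E\zeta-\xi,EU\rangle+\lambda ED+3t. \tag{2.5}$$

On the other hand, Taylor's formula yields

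$$\Psi(\zeta)-\Psi(\xi)-\langle\zeta-\xi,\psi'(\xi)\rangle\ge\lambda\sum_x\frac{(\zeta(x)-\xi(x))^2}{|\zeta(x)|+|\xi(x)|+1/n}\ge\lambda D-2\lambda .$$

The last step holds because there are at most $2n$ nonzero terms, each at least $D(x)-1/n$. Take expectations and subtract (2.5). This gives the claim with $u=\psi'(\xi)-EU$, and $|u|\le B$. □

## 3 Error bounds for penalized maximum-likelihood estimators

We enlarge the model by small perturbations on finite sets and use the Legendre transform of $\Theta_f$ as penalty.

**Theorem 3.1 (upper bound)** *Let $\mathcal F$ have exponent $\gamma>2$ and let $b$ be as in (1.1). There are a class $\mathcal G$ and a penalty such that every corresponding penalized ML-estimator satisfies*

$$R_n(\mathcal F)\lesssim\varphi_n(b),\qquad R_n(\mathcal F_0)\lesssim b^2 .$$

*In particular, $b=n^{-1/(\gamma+2)}$ gives $R_n(\mathcal F)\lesssim n^{-2/(\gamma+2)}$.*

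**Proof:** Let $t=n\varphi_n(b)(\log n)^K$ with $K$ large. Since $\varphi_n(b)\ge b^2\vee n^{-1/2}$, we may assume $B\le1$, $t\ge e^M\lambda$ and $t\ge4e^MnB^2+2$.

Let $\mathcal F_0'$ be the constants in $[-M+B,M-B]$. For these set $\rho_Sf=f$ and $\Theta_f=\Psi$. By convexity, (2.2) then holds with $u=\psi'(\xi)$ and without the term $4t$.

Let $\mathcal G$ consist of all $f+u$, where $f\in\mathcal F\cup\mathcal F_0'$, $|u|\le B$, and $u\ne0$ at no more than $n$ points. Define

$$\begin{aligned}\Phi(f,u)&=\sup_{\zeta\text{ regular}}\big(\langle\zeta,u\rangle-\Theta_f(\zeta)\big),\\ \operatorname{pen}(g)&=\frac1n\inf_{f+u=g}\big(\Phi(f,u)+4t\,1_{(f\notin\mathcal F_0)}\big).\end{aligned} \tag{3.1}$$

This penalty is bounded and nonrandom.

Fix a design and $\alpha_0\in\mathcal F\cup\mathcal F_0$. Let $\xi$ be the observed score, with $S=\{X_1,\dots,X_n\}$. With probability at least $1-K/n$, the score $\xi$ is regular and, for all $f\in\mathcal F\cup\mathcal F_0'$,

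$$|\langle\xi,1\rangle|\lesssim\sqrt{nE\delta}+1,\qquad|\langle\xi,\rho_Sf\rangle|\le t, \tag{3.2}$$

$$n\|f-\alpha_0\|_2^2\lesssim Q_n(f-\alpha_0)+nb^2. \tag{3.3}$$

Regularity follows from Hoeffding's inequality given the covariates. Indeed the test functions are bounded by $w\lesssim b$, their log-cardinality is $\lesssim b^{-\gamma}$, and $b\sqrt{nb^{-\gamma}}=n\varphi_n(b)$.

The first part of (3.2) is Bernstein's inequality, and it implies the second part for constants. For the other $f$, connect $\rho_Sf$ to $0$ through the $2^jb$-nets from (1.2). By Hoeffding's inequality each of the $O(\log n)$ links contributes $\lesssim(2^jb)^{1-\gamma/2}\sqrt n\le n\varphi_n(b)$, uniformly in $f$.

The same chaining, stopped at scale $n^{-1/\gamma}$, shows that the worst-case Rademacher average $\mathfrak R_n$ of $\mathcal F\cup\mathcal F_0'$ is $\lesssim n^{-1/\gamma}\le b$. Theorem 1 of Srebro, Sridharan, and Tewari (2010) applies to bounded nonnegative losses with Lipschitz derivative. It shows that, with probability $1-1/n$ and uniformly in $f$, the expected loss is at most twice the empirical loss plus $K(\mathfrak R_n^2\log^3n+n^{-1}\log n)$. The loss $Y(f(X)-\alpha_0(X))^2$ gives (3.3).

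We now work on this event. By (1.3) and the choice $\zeta=\xi$ in (3.1), every admissible pair $(f,u)$ satisfies

$$L_n(f+u)-L_n(\alpha_0)-\Phi(f,u)\le\langle\xi,\rho_Sf-\alpha_0\rangle+\Psi(\xi)-cQ_n(f+u-\alpha_0).$$

Let $f_*=\alpha_0$ if $\alpha_0$ is not constant. Otherwise let $f_*$ be the nearest element of $\mathcal F_0'$. With $u_*$ from (2.2),

$$L_n(f_*+u_*)-L_n(\alpha_0)-\Phi(f_*,u_*)\ge\langle\xi,\rho_Sf_*-\alpha_0\rangle+\Psi(\xi)-4e^MnB^2-4t\,1_{(\alpha_0\notin\mathcal F_0)}.$$

Write $\widehat\alpha_n=\widehat f+\widehat u$ with a pair attaining the infimum in (3.1) up to $1$. Comparing the two inequalities gives

$$cQ_n(\widehat\alpha_n-\alpha_0)+4t\,1_{(\widehat f\notin\mathcal F_0)}\le\langle\xi,\rho_S\widehat f-\rho_Sf_*\rangle+4e^MnB^2+2+8t\,1_{(\alpha_0\notin\mathcal F_0)}. \tag{3.4}$$

Put $z=\sqrt n\,\|\widehat\alpha_n-\alpha_0\|_2$. By (3.3) and $|\widehat u|\le B$ we have $z^2\lesssim Q_n(\widehat\alpha_n-\alpha_0)+nb^2$. The right side of (3.4) is at most $11t$, so $z^2\lesssim n\varphi_n(b)$.

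If $\alpha_0$ is constant, the right side is at most $3t$, so $\widehat f$ is constant too. The first part of (3.2) then bounds the right side by $\lesssim z+nb^2$. Hence $z^2\lesssim nb^2$. The exceptional event contributes only $O(1/n)$ to either risk. □

Adaptation itself is not obstructed if the sieve may depend on the data.

**Corollary 3.2** *For every model of exponent $\gamma>2$ some estimator satisfies $R_n(\mathcal F)\lesssim n^{-2/(\gamma+2)}$ and $R_n(\mathcal F_0)\le K\log n/n$.*

**Proof:** Compute the minimax estimator of Theorem 3.1 from half of the sample. Let $\mathcal H$ consist of this function and a $1/n$-grid of $\mathcal F_0$, and maximize the likelihood of the other half over $\mathcal H$. By Döhler and Rüschendorf (2002, Theorem 3.1), the conditional risk is at most $K(\min_{h\in\mathcal H}\|h-\alpha_0\|_2^2+n^{-1}\log|\mathcal H|)$. □

## 4 Lower bounds for structural risk minimization

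Fix any penalized ML-estimator, normalized so that $\inf\operatorname{pen}=0$. Let $\theta=\theta(M)\in(0,1/4]$ be a small constant, specified in the next proof.

A class has a *cube* of dimension $d$ and width $\Delta>0$ if there are distinct points $x_1,\dots,x_d$ and levels $v,v+\Delta\in[-M,M]$ with the following property. Every vector in $\{v,v+\Delta\}^d$ is matched at these points, up to $\theta\Delta$ in each coordinate, by a member of the class.

**Theorem 4.1 (cubes force overfitting)** *Suppose $\{\operatorname{pen}\le\tau\}$ has a cube of dimension $1\le d\le n$ and width $\Delta$. With $s=\sqrt{d/n}$,*

$$c\,s\min(\Delta,s)\le\tau+1/n+s\sqrt{R_n(\mathcal F_0)}. \tag{4.1}$$

**Proof:** Take $\alpha_0=v$. For a number $1\le\nu\le n/d$ let $P(X=x_i,C=1)=\nu/n$ for each $i$, and let $C=0$ otherwise. Observations with $C=0$ contribute nothing to $L_n$. Let $Z$ be the maximum of $L_n(g)-L_n(v)$ over the $2^d$ functions of the cube. By (1.3) and $\operatorname{pen}\ge0$,

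$$Z\le n\tau+1+\langle\xi,\widehat\alpha_n-v\rangle .$$

Since $E\xi(x_i)^2=nP(X=x_i,\delta=1)$, the Cauchy–Schwarz inequality bounds $EZ/n$ by the right side of (4.1).

For the lower bound note that $E\xi(x_i)^2\ge c\nu$ and $E\xi(x_i)^4\le K\nu^2$, so that $E|\xi(x_i)|\ge c\sqrt\nu$. Choose the upper level exactly where $\xi(x_i)>0$. Then (1.3) gives

$$EZ\ge\sum_{i=1}^d\Big(\big(\tfrac12-\theta\big)\Delta E|\xi(x_i)|-4e^M\nu\Delta^2\Big)\ge cd\Delta\sqrt\nu,$$

provided $\Delta\sqrt\nu\le c_0$ for a suitable $c_0=c_0(M)$. If $\Delta\le c_0$, the choice $\nu=\min(n/d,c_0^2/\Delta^2)$ proves (4.1).

If $\Delta>c_0$, take $\nu=1$. Choose the upper level at $x_i$ when exactly one observation has $(X,C)=(x_i,1)$ and its survival time is at most $e^{-M}/2$. This has probability at least some $p(M)>0$, and raising $v$ to $v+\Delta$ then gains at least $\Delta/2$. The tolerance $\theta\Delta$ costs at most $(1+e^M)\theta\Delta d$ in expectation. For $\theta\le p(M)/(4(1+e^M))$ we obtain $EZ\ge cd$. □

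Classes without large cubes can be split efficiently. The counting argument is that of Alon, Ben-David, Cesa-Bianchi, and Haussler (1997).

**Lemma 4.2** *Let a subclass of $\mathcal G$ take its values on a set $S$, $|S|\le N$, $N\ge2$, in an interval of length $\Delta$. Suppose its cubes of width at least $\Delta/10$ have dimension at most $d$. Then it splits into at most $\exp(K(d+1)\log^2N)$ groups of sup-norm diameter at most $\Delta/4$ on $S$.*

**Proof:** It suffices to bound the size of a $\Delta/8$-separated family. Intersect the interval with $[-M,M]$, divide it into $\kappa=\lceil40/\theta\rceil$ equal cells, and round values to midpoints. We get a set $W$ of words, any two of which differ somewhere by at least $\Delta/10$.

A *box* of $W$ is a set of coordinates, possibly empty, with a pair of letters at distance at least $\Delta/10$ for each coordinate, such that all combinations occur in $W$. A box has at most $\kappa^2d$ coordinates, since those carrying the same pair form a cube. So there are at most $(N\kappa^2+1)^{\kappa^2d}$ boxes.

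On the other hand, $|W|\ge(3N\kappa^2)^j$ implies that there are at least $2^j$ boxes. To see this, pair off the words. At least $|W|/(3N\kappa^2)$ pairs are separated at the same coordinate by the same two letters. This gives two subsets of $W$ of at least that size, each constant at this coordinate. A box of either subset is a box of $W$, and a box of both yields a further box by adding the coordinate. The claim follows by induction, and the two counts prove the lemma. □

It remains to find cubes with small penalty. Let $\Sigma=(\sigma_{ri})$ be a sign matrix with row set $\mathcal R$, with $N$ columns, and with equally many entries $1$ and $-1$. A *$\Sigma$-ladder of length $\ell$* in $\mathcal F$ is a sequence of finitely supported distributions $P_0,\dots,P_\ell$ of pairs $(f,x)\in\mathcal F\times\mathcal X$ such that:

**L1)** $f(x)\le1/4$ under $P_0$, and $f(x)\ge3/4$ under $P_\ell$.

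**L2)** For each $j\ge1$ there is a random array $\big((f_r)_{r\in\mathcal R},(x_i)_{i\le N}\big)$ with the following property. For an independent uniform entry $(r,i)$, the pair $(f_r,x_i)$ has law $P_j$ given $\sigma_{ri}=1$ and law $P_{j-1}$ given $\sigma_{ri}=-1$.

**Lemma 4.3** *Let $R=R_n(\mathcal F)+1/n\le1/384$ and $\mathcal G_*=\{\operatorname{pen}\le K_0R\}$, with $K_0=K_0(M)$ large enough. If $\mathcal F$ has a $\Sigma$-ladder of length $\ell$, there are points $x_i$ and functions $g_r\in\mathcal G_*$ with*

$$\frac1{|\mathcal R|N}\sum_{r,i}\sigma_{ri}\,g_r(x_i)\ge\frac1{8\ell}. \tag{4.2}$$

**Proof:** Let $\alpha_0=f\in\mathcal F$ and let $X$ have a finitely supported law $\mu$. Independently let $C=1$ with probability $\pi=384R$, and $C=0$ otherwise. Then $\|h\|_2^2\ge\frac\pi2\int h^2d\mu$, so $E\int(\widehat\alpha_n-f)^2d\mu\le1/192$. Each observation with $C=1$ contributes at most $M+e^M$ to $|L_n|$. Hence $E\operatorname{pen}(\widehat\alpha_n)\le2(M+e^M)\pi+1/n$. By Markov's inequality some realization $g$ of the estimator lies in $\mathcal G_*$ and satisfies $\int|g-f|\,d\mu\le1/8$.

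Apply this with $\mu$ equal to the conditional law of $x$ given $f$ under $(P_0+P_\ell)/2$, and call the result $g_f$. For $f$ of probability zero choose $g_f\in\mathcal G_*$ arbitrarily. By L1, the mean of $g_f(x)$ increases by at least $1/4$ from $P_0$ to $P_\ell$. It therefore increases by at least $1/(4\ell)$ in some step. For the array of that step, the left side of (4.2) with $g_r=g_{f_r}$ has expectation at least $1/(8\ell)$. □

## 5 Models without adaptive penalized estimators

### 5.1 Step functions

**Theorem 5.1 (lower bound)** *For every $\gamma>2$ there is a model $\mathcal F$ of step functions on $[0,1]$ with exponent $\gamma$ and minimax risk at least $cn^{-2/(\gamma+2)}$ for which the following holds. For every penalized ML-estimator and every $b$ in (1.1),*

$$R_n(\mathcal F)\ge c\,\frac{\varphi_n(b)}{\log^3n}\qquad\text{or}\qquad R_n(\mathcal F_0)\ge c\,\frac{b^2}{\log^3n}. \tag{5.1}$$

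**Proof:** For $\ell\ge2$ put $m=\lceil\ell^\gamma\rceil$ and $N=8m\ell^{16}$. Choose a $2^m\times N$ sign matrix $\Sigma$ whose rows have sum zero and pairwise inner products at most $N\ell^{-8}$. By Hoeffding's inequality, $N/2$ random columns together with their negatives have this property with positive probability.

*Step 1: construction of a ladder.* We construct finite bipartite graphs between function vertices $a$ and point vertices $x$, by an amalgamation in the spirit of Nešetřil and Rödl (1979). At stage $j$ the edges have labels in $\{0,\dots,j\}$. There are edge distributions $P_0,\dots,P_j$ satisfying L2, and each is concentrated on the label given by its index. There is also a family of complete bipartite subgraphs, called *blocks*, such that:

**B1)** Every 4-cycle lies in a block.

**B2)** Two distinct vertices on the same side lie in at most one common block.

**B3)** The labels in a block differ by at most one, and its label matrix has at most $2^m$ distinct rows.

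Stage $0$ is a single edge with label $0$ and no blocks. Given stage $j$, consider all assignments $\omega$ of an entry $\omega_e=(r_e,i_e)$ of $\Sigma$ to each edge $e$. Divide the coordinates of $\omega$ into the disjoint parts

$$\omega[a]=(i_e)_{e\ni a},\qquad \omega[x]=(r_e)_{e\ni x}.$$

A new vertex $v^\omega$ consists of an old vertex $v$ together with $\omega$, the part $\omega[v]$ being erased. For an old edge $e=(a,x)$, join $a^\omega$ to $x^\omega$ whenever $\omega_{e'}$ is a negative entry for all $e'\ne e$. The new edge determines $e$ and $\omega$. It keeps the label of $e$, except that label $j$ becomes $j+1$ if $\omega_e$ is positive.

Every $\omega$ with only negative entries gives a labelled copy of the old graph. We transfer $P_0,\dots,P_j$ and their arrays to an independent, uniformly chosen copy. For the new array draw an old edge $e=(a,x)$ from $P_j$, draw the other $\omega_{e'}$ uniformly among the negative entries, and let $\omega_e=(r,i)$ vary. Then $a^\omega$ depends only on $r$, and $x^\omega$ only on $i$. Given $\sigma_{ri}=-1$ the edge has the transferred law $P_j$. Its law given $\sigma_{ri}=1$ defines $P_{j+1}$.

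The new blocks are the copies of old blocks and the *fibres*. A fibre consists of the edges over a fixed $e=(a,x)$, with all parts except $\omega[a]$ and $\omega[x]$ fixed. For $e'\ne e$, the condition on $\omega_{e'}$ involves at most one of these two parts. Hence a fibre is complete bipartite. Its labels depend only on $(r_e,i_e)$, which gives B3.

To verify B1, follow a 4-cycle lying over $a,x,a',x'$. On passing a vertex over $v$, only $\omega[v]$ can change. If $x\ne x'$, then $\omega$ cannot change at either point vertex, because the cycle closes. This forces $a\ne a'$, and the converse holds by symmetry. So there are two cases. If $a=a'$ and $x=x'$, the cycle lies in a fibre. Otherwise its four edges share one $\omega$, all entries of this $\omega$ are negative, and the cycle lies in a copy.

For B2, two vertices on the same side over different old vertices determine $\omega$. They can share only a block in that copy. Two vertices over the same $v$ can share only a fibre. The part in which they differ identifies the other endpoint of its old edge, and their remaining parts identify the fibre.

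At stage $\ell$ let $f_a(x)$ be the label of $(a,x)$ divided by $\ell$, and let $f_a(x)=0$ if there is no edge. These functions have a $\Sigma$-ladder of length $\ell$. Take the disjoint union of the graphs for all $\ell\ge2$, and represent the point vertices by disjoint subintervals of $[0,1]$. Let $\mathcal F$ consist of all $f_a$, extended by zero.

*Step 2: the exponent and the minimax risk.* Let $S$ be $\varepsilon$-shattered, with $d=|S|\ge4$. Its points represent distinct vertices. Values above the shattering level are positive, so they correspond to edges.

Choose a function for each pattern and fix two points $x,x'\in S$. By B1 and B2, the $2^{d-2}$ functions that are high at both points lie in one block with $x$ and $x'$. Any other $y\in S$ is high for two of these functions. So by B1 and B2 it lies in the same block. Now B3 gives $d-2\le m$ and $2\varepsilon\le1/\ell$. Thus $d\le\varepsilon^{-\gamma}+3$, and $\mathcal F$ has exponent $\gamma$.

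Next let $X$ be uniform on the points of one array and let $C=1$. Its $2^m$ functions have mutual squared distances and Kullback–Leibler divergences of order $\ell^{-2}$. Fano's inequality, with $\ell^{\gamma+2}$ a large multiple of $n$, gives the minimax lower bound.

*Step 3: a cube with small penalty.* Take $\ell=\lceil1/b\rceil$. We may assume $R\le1/384$, so (4.2) holds. Suppose all cubes of $\mathcal G_*$ of width at least $1/(320\ell)$ have dimension at most $d$. We bound $d$ from below by the discrepancy method (see Kushilevitz and Nisan (1997)).

Suppose the entries of a rectangle in the matrix $(g_r(x_i))$ lie in an interval of length $\Delta$. Split its rows by Lemma 4.2. Within each group, sort the columns according to the quarter of the interval that contains their minimum. Each resulting rectangle has its entries in an interval of length $\Delta/2$.

Start with $\Delta=2M$ and stop as soon as $\Delta\le1/(16\ell)$. This takes at most $\log_2(64M\ell)$ rounds. We obtain a partition into

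$$W\le\exp\big(K(d+1)\log^3\ell\big)$$

rectangles, and each row meets at most $K\ell^2$ of them.

By the Cauchy–Schwarz inequality and the choice of $\Sigma$, the sum of $\sigma_{ri}$ over a rectangle with $p$ rows has absolute value at most $N(\sqrt p+p\ell^{-4})$. The row counts $p$ add up to at most $K\ell^22^m$. Replacing $g_r(x_i)$ by a constant on each rectangle, we get from (4.2)

$$\frac1{16\ell}\le K\ell\sqrt{W2^{-m}}+K\ell^{-2}.$$

For large $\ell$ this implies $W\ge c2^m\ell^{-4}$, and therefore $d\ge cm/\log^3\ell$.

So $\mathcal G_*$ has a cube of width at least $cb$ and dimension $\lfloor cb^{-\gamma}/\log^3n\rfloor\le n$. For this cube $s$ is of order $b^{-1}\varphi_n(b)(\log n)^{-3/2}$, which is at least $b(\log n)^{-3/2}$. Theorem 4.1 now gives

$$cb(\log n)^{-3/2}\le KR/s+\sqrt{R_n(\mathcal F_0)} .$$

Since $\varphi_n(b)\ge n^{-1/2}$, the term $1/n$ in $R$ is negligible, and (5.1) follows. □

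**Corollary 5.2 (exact trade-off)** *For the model of Theorem 5.1, consider penalized ML-estimators with $R_n(\mathcal F_0)\le n^{-u+o(1)}$ and $R_n(\mathcal F)\le n^{-v+o(1)}$. For $2/(\gamma+2)\le u\le2/\gamma$ the largest attainable $v$ is*

$$v=\frac12-\frac{(\gamma-2)u}{4}.$$

*For $u>2/\gamma$ necessarily $v\le1/\gamma$.*

**Proof:** Attainability is Theorem 3.1 with $b=n^{-u/2}$. For $u>2/(\gamma+2)$, apply (5.1) with $b=n^{-u'/2}$ and let $u'$ increase to $\min(u,2/\gamma)$. For $u=2/(\gamma+2)$ use the minimax lower bound. □

**Remark 5.3** *Suppose a structural risk minimizer over classes of functions $\mathcal X\to[-M,M]$ has a nearly parametric rate at constant hazards. On the model of Theorem 5.1 it then cannot improve on the exponent $1/\gamma$, whatever sieves and nonrandom penalties are used. By Corollary 3.2 this loss is due to the method and not to the estimation problem.*

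### 5.2 Radial basis functions

Ladders also occur in a standard parametric family. For an even integer $q\ge6$ let

$$\mathcal F^{(q)}=\big\{x\mapsto(1-|x-a|_q^q)_+\ ;\ a\in[0,1]^k\cap\mathbb Q^k\big\},$$

where $|\cdot|_q$ is the $\ell_q$-norm. The random pairs used below are related to those in the lower bounds for distance approximation of Saks and Sun (2002).

**Theorem 5.4** *The model $\mathcal F^{(q)}$ has exponent $q$, with $A$ independent of $k$. If $k\ge n^2$, every penalized ML-estimator satisfies*

$$R_n(\mathcal F^{(q)})+\sqrt{R_n(\mathcal F_0)}\ge c\,(n\log^4n)^{-1/(q-1)}. \tag{5.2}$$

For example, let $q=6$ and ignore logarithms. A penalized estimator with risk at most $n^{-1/2}$ at constant hazards has risk at least $n^{-1/5}$ on the model. Corollary 3.2 achieves $n^{-1}$ and $n^{-1/4}$.

**Proof:** Let $x_1,\dots,x_d$ be $\varepsilon$-shattered. After a translation we have $|x_i|_q\le1$, and only centers with $|a|_q\le2$ matter. Let $\sigma_i$ be independent random signs and let $x^p$ denote the coordinatewise power. The contraction principle, the binomial formula and Hölder's inequality give

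$$d\varepsilon\le E\sup_{|a|_q\le2}\sum_i\sigma_i|x_i-a|_q^q\le K\sum_{p=0}^{q-1}E\Big|\sum_i\sigma_ix_i^p\Big|_{q/p}\le Kd^{1-1/q}.$$

Here the term $p=q$ is free of $a$ and has mean zero, and the term $p=0$ is $E|\sum\sigma_i|$. For the other terms we used that $\ell_{q/p}$ has type $\min(2,q/p)$. Hence $d\le K\varepsilon^{-q}$.

Let $N=\lceil(n\log^4n)^{q/(q-1)}\rceil$ and $\ell=\lceil2(4N)^{1/q}\rceil$. Place $\mathbb Z_{2\ell}$ at equal distances along the boundary of $[0,1]^2$, starting at a corner. Neighbours have distance at most $2/\ell$, and opposite points differ by $1$ in some coordinate. Since $k\ge2N$, this embeds $\mathbb Z_{2\ell}^N$ into $\mathcal X$.

Let $z$ be uniform on $\mathbb Z_{2\ell}^N$. For step $j$ take the centers $z+r$, $r\in\{0,1\}^N$, the points $z+(\ell-j+1)e_i$, and the signs $\sigma_{ri}=2r_i-1$. Define $P_j$ by a uniform center $a$ and the point

$$x=a-r'+(\ell-j)e_i,$$

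where $i$ is uniform and $r'\in\{0,1\}^N$ is uniform subject to $r'_i=0$. Then L2 holds. Under $P_0$ we have $|x-a|_q\ge1$, and under $P_\ell$ we have $|x-a|_q^q\le N(2/\ell)^q\le1/4$. This is L1.

Let $\varrho$ be the left side of (5.2) plus $1/n$. We may assume that $\varrho$ is small. The rows of $\Sigma$ are all sign vectors, so by Lemma 4.3 the Rademacher average of $\mathcal G_*$ on some $N$ points is at least $1/(8\ell)$.

By Theorem 4.1, a cube of $\mathcal G_*$ with $d\le n$ satisfies $\Delta d\le K_1n\varrho$. For $\Delta>K_1\varrho$ this excludes $d=n$, so the bound then holds for cubes of every dimension.

We construct nested partitions $\Pi_j$ of $\mathcal G_*$ with diameter at most $\Delta_j=2M2^{-j}$ on the $N$ points. Given a group of $\Pi_j$, sort the points into $2^j$ sets on each of which the group takes values in an interval of length $2\Delta_j$. Apply Lemma 4.2 on each set and take the common refinement. As long as $\Delta_j>5K_1\varrho$, this gives

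$$\log|\Pi_{j+1}|\le\log|\Pi_j|+K4^jn\varrho\log^2N .$$

Chaining over these $O(\log n)$ levels yields

$$cN^{-1/q}\le\frac1{8\ell}\le K\varrho+K\sqrt{n\varrho/N}\,\log^2n .$$

By the choice of $N$ we conclude that $\varrho\ge cN^{-1/q}$, which proves (5.2). □

## Résumé

Beyond the Donsker range, uniform entropy suffices for a nonrandom penalty to attain the minimax rate under all designs. It does not suffice for adaptation, and Corollary 5.2 gives the exact loss in the exponent. Our results are sharp only up to logarithmic factors, and they concern bounded sieves of time-independent log-hazards. We have not determined the trade-off for time-dependent sieves, nor the exact trade-off for radial basis functions.
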